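\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title[Hubs in Gaussian samples]{Hubs in Gaussian samples and the Azadkia--Chatterjee coefficient for functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the largest in-degree, $L_n$, of the nearest neighbour graph of $n$ independent Gaussian points in a Hilbert space. H\"ormann and Strenger (2025) proved a normal limit theorem for the Azadkia--Chatterjee coefficient of functional data assuming $L_n=o_P(n^{1/4})$, and their criterion for this assumption requires exponentially decaying covariance eigenvalues. We show that if the eigenvalues vary regularly with index $-a<-1$, then $L_n=n^{\theta(a)+o_P(1)}$ with an explicit $\theta(a)\in(0,1/2)$. For Brownian motion the exponent is about $0.216$. The assumption is true for $a\geq 2$ and false for $a$ close to $1$, yet the normal limit holds for all $a>1$. For an arbitrary Gaussian measure we prove that $L_n\leq n^{\sqrt3-1+o(1)}$, and that this exponent is best possible. Following Kumari and Pestov (2024), we work with superlinear bounds on the measure of the set influenced by one sample point.
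\end{abstract}
\maketitle

\section*{Introduction}

The problem of finding the largest number, $L_n$, of points of a random $n$-sample having the same nearest neighbour is open for the standard models of functional data, Brownian motion in $L^2[0,1]$ among them. In $\R^d$ this number is bounded by a constant depending on $d$, and much of the theory of nearest neighbour methods rests on that fact \cite{stone,DGL}. In high dimension there appear \emph{hubs}, points that are the nearest neighbours of very many others. This was observed by Newman, Rinott and Tversky \cite{NRT}, and explored in machine learning by Radovanovi\'c, Nanopoulos and Ivanovi\'c \cite{RNI}.

In infinite dimension the question was raised by H\"ormann and Strenger \cite{HS}. They extended the dependence coefficient of Azadkia and Chatterjee \cite{AC} to covariates in a metric space, and proved its asymptotic normality under independence provided $L_n=o_P(n^{1/4})$. (Earlier work of Deb, Ghosal and Sen \cite{DGS} allowed at most polylogarithmic degrees.) They built a non-Gaussian process with the Brownian covariance for which $L_n$ grows at a rate between $n^{1/3}$ and $n^{2/3}$, and pointed out the lack of general functional models in which their assumption can be checked. Their own sufficient condition (\cite{HS}, Theorem 4) needs the covariance eigenvalues to decay exponentially fast. It thus leaves out Brownian motion and every other process with a polynomially decaying spectrum.

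Our approach comes from the work of Kumari and Pestov \cite{KP} on the $k$-NN classifier. Their central object, which goes back to the Euclidean theory (\cite{DGL}, Lemma 11.1), is the set $D(z,\alpha)$ of points whose ball of measure $\alpha$ reaches $z$. They found that with distance ties the measure of such a set need not be $O(\alpha)$, determined the true order $\alpha\ln(1/\alpha)$ for ultrametric spaces, and noticed that concentration survives the loss. We carry out the same programme for Gaussian measures. Here the loss is a power of $\alpha$, and everything depends on the value of that power.

In Section \ref{s:all} we show that $L_n\leq n^{\sqrt3-1+o(1)}$ for every Gaussian measure in every dimension, and that the exponent cannot be lowered. In Section \ref{s:exact} we find the exact exponent of $L_n$ when the eigenvalues vary regularly with index $-a$, and do the same for $k$-NN graphs. The assumption of H\"ormann and Strenger turns out to hold for $a\geq2$, in particular for Brownian motion, and to fail for $a$ near $1$. Along the way we obtain the exponents of the $L^p$ norms of $z\mapsto\gamma(D(z,\alpha))$. This answers, for these processes, a question of Gy\"orfi, Pestov, Walk and Weiss \cite{GPWW}. The related qualitative problem of which Gaussian measures satisfy the Lebesgue differentiation theorem was recently solved in \cite{WYZZZ}; we do not use that result.

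Section \ref{s:AC} contains the statistical consequences. The normal limit holds for all $a>1$, including the range where the assumption of \cite{HS} fails, and the weak consistency proved there becomes strong consistency for every Gaussian covariate. The short Section \ref{s:conj} states a conjecture about the remaining Gaussian measures.

\section{Preliminaries: graphs and Gaussian measures}\label{s:prelim}

\subsection{Degrees and influence sets}
Let $\mu$ be a Borel probability measure on a separable metric space under which all spheres and points are null sets, and let $X_1,X_2,\ldots$ be independent with law $\mu$. Almost surely the distances between the $X_i$ are all different. The \emph{$k$-NN graph} on $\{1,\ldots,n\}$ has an arrow $i\to j$ when $X_j$ is one of the $k$ points nearest to $X_i$ among the other $n-1$. We write $L_{n,k}$ for its largest in-degree, and $L_n=L_{n,1}$. Put
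\[
D(z,\alpha)=\{x\colon \mu(\bar B(x,d(x,z)))\leq\alpha\},\qquad \Delta_\alpha(z)=\mu(D(z,\alpha)).
\]
For fixed $x$, the variable $\mu(\bar B(x,d(x,X_1)))$ is uniform on $[0,1]$, so $\Delta_\alpha$ has mean $\alpha$. Hubs are detected by its higher moments. All norms of $\Delta_\alpha$ are taken with respect to $\mu$.

\begin{lemma}\label{l:degup}
Let $b,q\in(0,1)$, and suppose $\|\Delta_\alpha\|_{1/b}\leq\alpha^{q-o(1)}$ as $\alpha\to0$.
\begin{enumerate}
\item If $k=n^{\sigma+o(1)}$ with $0\leq\sigma<1$, and $\ve>0$, then $L_{n,k}\leq n^{1+b-(1-\sigma)q+\ve}$ with probability tending to one. This is uniform over any family of measures for which the hypothesis is uniform.
\item Almost surely, $\limsup_n\ln L_n/\ln n\leq1+b-q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $2(k+3\ln n)/(n-1)\leq\alpha\leq1$. For fixed $i$, the number $S$ of indices $j\neq i$ with $X_i\in D(X_j,\alpha)$ is binomial with parameters $n-1$ and $\alpha$. Hence
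\[
P[S\leq k]\leq e^k\,\E e^{-S}\leq e^{k-(n-1)\alpha/2}\leq n^{-3}.
\]
So with probability at least $1-n^{-2}$, every arrow $i\to j$ has $X_i\in D(X_j,\alpha)$. Given $X_j$, the number $T$ of indices $i\neq j$ with $X_i\in D(X_j,\alpha)$ is binomial as well, and $\E e^T\leq e^{2n\Delta_\alpha(X_j)}$. Therefore, with probability at least $1-2n^{-2}$,
\begin{equation}\label{e:Lmax}
L_{n,k}\leq2n\max_{j\leq n}\Delta_\alpha(X_j)+3\ln n.
\end{equation}
By Markov's inequality, for $t\geq1$,
\begin{equation}\label{e:max}
P\Big[\max_{j\leq n}\Delta_\alpha(X_j)>t\,n^b\|\Delta_\alpha\|_{1/b}\Big]\leq t^{-1/b}\leq1/t.
\end{equation}
For (1), take the smallest admissible $\alpha$ and $t=\ln n$. For (2), use $\alpha=13l2^{-l}$ in \eqref{e:Lmax} for all $2^{l-1}<n\leq2^l$. Apply \eqref{e:max} once for each $l$, with $n=2^l$ and $t=l^2$, and conclude by the Borel--Cantelli lemma.
\end{proof}

In the converse direction, all the data, including $\mu$, may depend on $n$.

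\begin{lemma}\label{l:deglow}
Suppose $\Delta_\alpha\geq w$ on a Borel set $Z$, where $n\mu(Z)\to\infty$, $nw\to\infty$ and $n\alpha/k\to0$. Then $L_{n,k}\geq nw/8$ with probability tending to one.
\end{lemma}

\begin{proof}
As $\mu$ has no atoms, we may assume $\mu(Z)\leq1/2$. Let $j$ be the first index with $X_j\in Z$. With probability tending to one, $j\leq n/2$. Condition on such a $j$ and on $X_j=z$. The other points remain independent, their laws are bounded by $2\mu$, and those after $j$ have law $\mu$.

The number of $i\in(j,n]$ with $X_i\in D(z,\alpha)$ is binomial with some mean $M\geq nw/2$, so it is at least $M/2$ with probability at least $1-4/M$. If such an $i$ sends no arrow to $j$, then the ball $\bar B(X_i,d(X_i,z))$, of measure at most $\alpha$, contains $k$ further sample points. Given $X_i$, this has probability at most $2n\alpha/k$. So the probability that more than $M/4$ indices are lost in this way is at most $8n\alpha/k$.
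\end{proof}

\subsection{Tilting a Gaussian measure}
From now on $\mu=\gamma$ is a Gaussian measure, other than a point mass, on a separable Hilbert space $H$ of finite or infinite dimension. Spheres are $\gamma$-null. After a translation and a restriction to the support, $\gamma$ is centred and its covariance has an orthonormal basis of eigenvectors $e_i$, with summable eigenvalues $\lambda_1\geq\lambda_2\geq\ldots>0$. We write
\[
x=\sum_i\sqrt{\lambda_i}\,\xi_ie_i,\qquad z=\sum_i\sqrt{\lambda_i}\,\zeta_ie_i,
\]
so that under $\gamma$ the coordinates are independent and standard normal. For $s>0$ put
\[
v_i=s\lambda_i,\qquad\rho_i=\frac{v_i}{1+v_i},\qquad V(s)=\sum_i\rho_i^2.
\]
We drop the index $i$ when dealing with one coordinate.

Let $\pi_s^x$ be the probability measure whose density with respect to $\gamma$ is proportional to $e^{-s\|x-z\|^2/2}$. This tilt is the classical tool for Gaussian small balls, see Sytaya \cite{sytaya}. Under $\pi_s^x$ the $\zeta_i$ are independent and normal, with means $\rho_i\xi_i$ and variances $1-\rho_i$. The logarithm of the density is
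\begin{equation}\label{e:iota}
I_s(x,z)=\frac12\sum_i\big[\ln(1+v_i)+\rho_i\xi_i^2-v_i(\xi_i-\zeta_i)^2\big].
\end{equation}
For fixed $x$ it is a decreasing function of $\|x-z\|$, whence
\begin{equation}\label{e:chernoff}
\gamma(\bar B(x,\|x-z\|))\leq e^{-I_s(x,z)}.
\end{equation}

For $0<b<1$ and $0\leq q\leq1$ define
\[
h(z)=\int e^{qI_s(x,z)}\,d\gamma(x),\qquad\Lambda_s(b,q)=\ln\|h\|_{1/b}.
\]
Mixed moments of this shape are familiar from Gallager's random coding bound \cite{gallager}.

\begin{lemma}\label{l:formula}
One has $\Lambda_s(b,q)=\frac12\sum_i\psi(v_i)$, where $\psi=\psi_{b,q}$ is given by
\begin{equation}\label{e:psirho}
\psi(v)=(1-q)\ln(1-\rho)-(1-b)\ln(1-y)-b\ln(1+cy),
\end{equation}
with $\rho=v/(1+v)$, $y=\rho(1-q\rho)$ and $c=q/b-1$. Equivalently,
\begin{equation}\label{e:psiv}
\psi(v)=(1+q)\ln(1+v)-(1-b)\ln Q_1(v)-b\ln Q_2(v),
\end{equation}
where
\[
Q_1(v)=1+v+qv^2,\qquad Q_2(v)=1+\Big(1+\frac qb\Big)v+\frac qb(1+b-q)v^2.
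\]
\end{lemma}

\begin{proof}
In one coordinate, the terms of $qI_s-\xi^2/2$ involving $\xi$ are $-\tau\xi^2/2+qv\zeta\xi$, where $\tau=1+qv\rho=(1-y)/(1-\rho)$. Completing the square,
\begin{equation}\label{e:h}
h(z)=\prod_i(1+v_i)^{q/2}\,\tau_i^{-1/2}\,e^{-\kappa_i\zeta_i^2/2},\qquad\kappa=qv-\frac{q^2v^2}\tau=\frac{qy}{1-y}.
\end{equation}
The passage to infinitely many coordinates is justified by uniform integrability. Indeed, the $m$-th partial sum of \eqref{e:iota} is at most $\frac12\sum_iv_i+\sum_{i\leq m}v_i\zeta_i\xi_i$, and $\sum_iv_i^2\zeta_i^2<\infty$. Integrating $h^{1/b}$ now gives
\[
\psi=q\ln(1+v)-\ln\tau-b\ln(1+\kappa/b),
\]
which is \eqref{e:psirho}. Finally, $Q_1=(1+v)^2(1-y)$ and $Q_2=(1+v)^2(1+cy)$.
\end{proof}

A prime on $\psi$ denotes the derivative in $v$.

\begin{lemma}\label{l:psi}
The function $\psi$ has the following properties.
\begin{enumerate}
\item For each $v>0$ it is convex in $q$ and non-increasing in $b$. It vanishes at $q=0$ and is positive at $q=1$.
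\item Locally uniformly in $(b,q)\in(0,1)^2$, the functions $\psi'$, $\partial_b\psi'$ and $\partial_q\psi'$ are $O(\min\{v,1/v\})$. As $v\to0$,
\[
\psi(v)=\frac q2\Big(\frac qb+2q-3\Big)v^2+O(v^3),
\]
and this expansion may be differentiated in $b$ and $q$.
\item If $q=3b/(1+2b)$, then $\psi'<0$ on $(0,\infty)$. If $3b/(1+2b)<q<1$, there is $v_0>0$ such that $\psi'>0$ on $(0,v_0)$ and $\psi'<0$ on $(v_0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In dimension one, $\psi=2\ln\|h\|_{1/b}$. Convexity and monotonicity follow from H\"older's inequality. At $q=1$ the function $h$ has mean one and is not constant, so its $L^{1/b}$ norm exceeds one. This gives (1).

Differentiate \eqref{e:psirho} and use the identity $(1-\rho)(1-2q\rho)=1-y-q\rho(2-\rho)$:
\begin{align*}
\frac{d\psi}{d\rho}&=-\frac{1-q}{1-\rho}+\frac{(1-2q\rho)(1-q+cy)}{(1-y)(1+cy)}\\
&=\frac{q\rho(2-\rho)}{(1-\rho)(1-y)(1+cy)}\,\big[c\,\omega(\rho)-(1-q)\big],
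\end{align*}
where
\[
\omega(\rho)=\frac{(1-q\rho)R(\rho)}{2-\rho},\qquad R(\rho)=1-3\rho+(1+q)\rho^2.
\]
Since $\psi$ is analytic in $(b,q,v)$ near $v=0$, this gives the part of (2) concerning small $v$. For large $v$ use \eqref{e:psiv}.

The convex function $R$ is positive at $0$ and negative at $1/2$ and $1$. So it has one root $\rho_*$ in $(0,1)$, with $\rho_*<1/2$, and $\omega\leq0$ on $[\rho_*,1)$. On $[0,\rho_*)$ we have $R'\leq-1$ and $0<R\leq1$, so the logarithmic derivative of $\omega$ is at most $-1+2/3$. Thus $\omega$ decreases strictly from $1/2$ to $0$ on $[0,\rho_*]$. In both cases of (3) we have $c>0$, and $c/2-(1-q)$ has the sign of $q-3b/(1+2b)$. This proves (3).
\end{proof}

\section{A sharp bound for all Gaussian measures}\label{s:all}

The goal of this section is a bound on hubs in which neither the dimension nor the covariance appears.

\begin{theorem}\label{t:all}
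Let $\gamma$ be a Gaussian measure as above.
\begin{enumerate}
\item For every $p>1$ and all $\alpha$ below an absolute constant,
\[
\|\Delta_\alpha\|_p\leq\alpha^{3/(p+2)}\,e^{7\sqrt{\ln(1/\alpha)}}.
\]
\item For every $\ve>0$, $P[L_n>n^{\sqrt3-1+\ve}]\to0$ uniformly in $\gamma$. For each $\gamma$, almost surely $\limsup_n\ln L_n/\ln n\leq\sqrt3-1$.
\item If $\gamma$ varies with $n$ so that $\sum_i\lambda_i^2/(\lambda_1^2\ln n)\to\infty$, then $\ln L_n/\ln n\to\sqrt3-1$ in probability.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (3) applies to the standard normal law on $\R^d$ whenever $d/\ln n\to\infty$. A single measure attaining the bound is given in Example \ref{ex:blocks}.
\end{remark}

We prepare the proof with two estimates, which will also serve in the next section. The first one says that \eqref{e:chernoff} is nearly an equality for some $s$ taken from a short list.

\begin{lemma}\label{l:upper}
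Let $b,q\in(0,1)$ and $N=\ln(1/\alpha)\geq100$. Then
\[
\|\Delta_\alpha\|_{1/b}\leq2\alpha^2+33N^2e^{6\sqrt N}\alpha^q\sup_{s\colon V(s)\leq4N}e^{\Lambda_s(b,q)}.
\]
\end{lemma}

\begin{proof}
Under $\pi_s^x$, write $\zeta_i=\rho_i\xi_i+\sqrt{1-\rho_i}\,g_i$ with $g_i$ standard normal. The $i$-th term of \eqref{e:iota} is then a constant plus $\rho_i\sqrt{1-\rho_i}\,\xi_ig_i-\rho_ig_i^2/2$. The mean and variance of $I_s(x,\cdot)$ are
\[
K(x,s)=\frac12\sum_i\big[-\ln(1-\rho_i)-\rho_i+\rho_i^2\xi_i^2\big],\qquad
W(x,s)=\sum_i\Big[\frac{\rho_i^2}2+\rho_i^2(1-\rho_i)\xi_i^2\Big].
\]
Since $s\,\partial_s\rho=\rho(1-\rho)$ and $-\ln(1-\rho)-\rho\geq\rho^2/2$, we get
\begin{equation}\label{e:K}
V/2\leq W=s\,\partial_sK\leq2K.
\end{equation}

Call $s$ \emph{suitable} for $x$ if $N-4\sqrt N\leq K(x,s)\leq N-3\sqrt N$. A suitable $s$ has $V(s)\leq4N$. By Chebyshev's inequality, $|I_s(x,\cdot)-K|\leq2\sqrt K$ on a set of $\pi_s^x$-measure at least $1/2$. Consequently the set $\{I_s(x,\cdot)\geq K-2\sqrt K\}$, which is a closed ball centred at $x$, has $\gamma$-measure at least $\frac12e^{-K-2\sqrt K}>\alpha$. If $x\in D(z,\alpha)$, this ball must contain $z$. Thus,
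\begin{equation}\label{e:suitable}
x\in D(z,\alpha)\text{ and $s$ is suitable for $x$}\quad\Longrightarrow\quad I_s(x,z)\geq N-6\sqrt N.
\end{equation}

Choose $s_0$ with $V(s_0)=1/16$. At $s_0$ all $\rho_i\leq1/4$, so $-\ln(1-\rho_i)-\rho_i\leq\rho_i^2$ and
\[
\int e^{4K(x,s_0)}\,d\gamma(x)\leq e^{2V}\prod_i(1-4\rho_i^2)^{-1/2}\leq e^{6V}<2.
\]
Hence $K(x,s_0)\leq N/2$ outside a set of measure $2\alpha^2$. Take such an $x$, and put $s_j=s_0e^{j/N}$. By \eqref{e:K},
\[
K(x,s_j)\geq\frac j{32N},\qquad K(x,s_{j+1})\leq e^{2/N}K(x,s_j).
\]
So the first $j$ with $K(x,s_j)\geq N-4\sqrt N$ satisfies $1\leq j\leq33N^2$ and $K(x,s_j)\leq N-4\sqrt N+3$. This $s_j$ is suitable for $x$.

Now \eqref{e:suitable} and Markov's inequality give, for every $z$,
\[
\Delta_\alpha(z)\leq2\alpha^2+e^{-q(N-6\sqrt N)}\sum_j\int e^{qI_{s_j}(x,z)}\,d\gamma(x),
\]
the sum being over $1\leq j\leq33N^2$ with $V(s_j)\leq4N$. It remains to take $L^{1/b}$ norms.
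\end{proof}

The second estimate produces the hubs. It is Cram\'er's change of measure, applied first to the hub and then to the points that choose it.

\begin{lemma}\label{l:lower}
Let $b,q\in(0,1)$ and $s>0$. Put $\Lambda=\Lambda_s(b,q)$ and
\[
\bar I=\partial_q\Lambda,\qquad\bar A=-\partial_b\Lambda\geq0,\qquad\delta=\frac{12\sqrt{V(s)}}{bq}.
\]
There is a Borel set $Z$ with $\gamma(Z)\geq\frac12e^{-\bar A-\delta}$ such that, for $z\in Z$ and $\alpha\geq e^{-\bar I+\delta}$,
\[
\Delta_\alpha(z)\geq\tfrac12\exp\big(\Lambda+b\bar A-q\bar I-2\delta\big).
\]
\end{lemma}

\begin{proof}
Let $A(z)=(\ln h(z)-\Lambda)/b$, and define probability measures
\[
d\nu(z)=e^{A(z)}\,d\gamma(z),\qquad d\nu_z(x)=\frac{e^{qI_s(x,z)}}{h(z)}\,d\gamma(x),\qquad d\Q=d\nu_z(x)\,d\nu(z).
\]
By the computation leading to \eqref{e:h}, under $\Q$ the pairs $(\xi_i,\zeta_i)$ are independent and centred Gaussian. The variance of $\zeta$ is $(1+\kappa/b)^{-1}\leq1$. Given $\zeta$, the variable $\xi$ has mean $(qv/\tau)\zeta$ and variance $1/\tau\leq1$. Differentiating under the integral sign in each coordinate shows that $\E_\Q I_s=\bar I$ and $\E_\Q A=\bar A$.

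We bound the variances. Since $0\leq1-qv/\tau=(1-q\rho)/\tau\leq1/\tau$, we have $\E_\Q\xi^2\leq2$ and $\E_\Q(\xi-\zeta)^2\leq2/\tau$. Also $1-y\geq q(1-\rho+\rho^2)\geq3q/4$, which gives $v/\tau\leq4\rho/(3q)$ and $\kappa\leq4\rho/3$. The square of a centred Gaussian variable has standard deviation $\sqrt2$ times its mean. Therefore the $i$-th terms of $I_s$ and $A$ have standard deviations at most $4\rho_i/q$ and $\rho_i/b$, and
\[
\Q[\,|I_s-\bar I|>\delta\,]\leq\frac19,\qquad\nu[\,|A-\bar A|>\delta\,]\leq\frac1{144}.
\]

Let $E_z=\{x\colon|I_s(x,z)-\bar I|\leq\delta\}$, and let $Z$ consist of those $z$ for which $|A(z)-\bar A|\leq\delta$ and $\nu_z(E_z)\geq1/2$. Then $\nu(Z)\geq1-\frac29-\frac1{144}>\frac12$, so
\[
\gamma(Z)=\int_Ze^{-A}\,d\nu\geq\tfrac12e^{-\bar A-\delta}.
\]
By \eqref{e:chernoff}, $E_z\subseteq D(z,\alpha)$. Finally, $\gamma(E_z)=\int_{E_z}e^{\Lambda+bA(z)-qI_s}\,d\nu_z$, which for $z\in Z$ gives the stated bound.
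\end{proof}

\begin{proposition}\label{p:profile}
Let $G(b,q)$ and $q(b)$ be $C^1$ functions on $(0,1)^2$ and $(0,1)$ such that
\[
b<q(b)<1,\qquad G(b,q(b))=0,\qquad\partial_qG(b,q(b))>0.
\]
Let $\gamma$ depend on $n$, which tends to infinity along some set of integers. Suppose that for every $M>0$ there are $s_n$ with $V(s_n)=O(\ln n)$ and $\Lambda_{s_n}/\ln n\to MG$ pointwise, together with the first partial derivatives. If $k=n^{\sigma+o(1)}$ with $0\leq\sigma<1$, then for every $\ve>0$, with probability tending to one,
\[
\frac{\ln L_{n,k}}{\ln n}\geq\inf_{0<b<1}\big\{1+b-(1-\sigma)q(b)\big\}-\ve.
\]
\end{proposition}

\begin{proof}
Denote the expression in braces by $f(b)$. We have $q'=-\partial_bG/\partial_qG\geq0$, so $f'\leq1$. Fix $b$ with $f'(b)>0$, that is, $(1-\sigma)q'(b)<1$, and let $q=q(b)$. Take $u>1-\sigma$ so close to $1-\sigma$ that $uq'<1$ and $uq<1$, and let $M=u/\partial_qG(b,q)$. In Lemma \ref{l:lower}, applied at $s_n$,
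\[
\bar I=(u+o(1))\ln n,\qquad\bar A=(uq'+o(1))\ln n,\qquad\Lambda,\delta=o(\ln n).
\]
With $\alpha=e^{-\bar I+\delta}$, we obtain the hypotheses of Lemma \ref{l:deglow} for $w=n^{-u(q-bq')+o(1)}$. Letting $u\downarrow1-\sigma$, we see that $\ln L_{n,k}/\ln n$ is asymptotically, in probability, at least
\[
1-(1-\sigma)(q-bq')=f(b)-bf'(b).
\]

It remains to make $bf'(b)$ small. The open set $\{f'>0\}$ is non-empty. Otherwise $q(b)-b$ would be positive and non-decreasing, although it is less than $1-b$. Let $b$ approach the infimum $b_0$ of this set from within the set. If $b_0>0$, then $f'(b)\to f'(b_0)=0$. If $b_0=0$, then $bf'(b)\leq b\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:all}]
Take $b=1/p$ and $q=3b/(1+2b)=3/(p+2)$. By Lemma \ref{l:psi}(3), $\psi\leq0$, so $\Lambda_s\leq0$ for all $s$ and $\gamma$. Now (1) follows from Lemma \ref{l:upper}.

The minimum of $1+b-3b/(1+2b)$ is attained at $b=(\sqrt3-1)/2$ and equals $\sqrt3-1$. So (2) follows from Lemma \ref{l:degup}.

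For (3), choose $s_n$ with $\sum_iv_i^2=M\ln n$. Then $V(s_n)\leq M\ln n$, and $\max_iv_i\to0$ by the hypothesis. By Lemma \ref{l:psi}(2), Proposition \ref{p:profile} applies with
\[
G(b,q)=\frac q4\Big(\frac qb+2q-3\Big),\qquad q(b)=\frac{3b}{1+2b}.\qedhere
\]
\end{proof}

\begin{example}\label{ex:blocks}
Let $\ell_j=2^{4^j}$, and let $\gamma$ have the eigenvalue $2^{-j}/\ell_j$ with multiplicity $\ell_j$, for $j\geq1$. Take $n_j=\lceil e^{\sqrt{\ell_j}}\rceil$, and choose $s$ so that the sum of the $v_i^2$ over the $j$-th block is $M\ln n_j$. In that block $v_i\to0$. By Lemma \ref{l:psi}(2), the earlier blocks contribute $O(\ell_j^{1/4}\ln\ell_j)$ to $\Lambda_s$ and its partial derivatives, and the later blocks contribute $O(\ell_j^{-3}\ln n_j)$. The same bounds hold for their contributions to $V$. Both are $o(\ln n_j)$, so the proof of (3) works along the sequence $n_j$. Together with (2), this gives $\limsup_n\ln L_n/\ln n=\sqrt3-1$ almost surely.
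\end{example}

\section{The exact exponent under polynomial decay}\label{s:exact}

Here we turn to the processes used in functional data analysis. It is convenient to describe the spectrum by the counting function $m(s)=\sharp\{i\colon s\lambda_i\geq1\}$.

\begin{definition}
Let $a>1$. We say that $\gamma$ has \emph{decay of order $a$} if $m(ts)/m(s)\to t^{1/a}$ as $s\to\infty$, for every $t>1$. It has \emph{decay of order at least $a$} if $\limsup_sm(ts)/m(s)\leq t^{1/a}$ for every $t>1$.
\end{definition}

Decay of order $a$ means that $(\lambda_i)$ varies regularly with index $-a$ (\cite{BGT}, Theorem 1.5.12). In $L^2[0,1]$, Brownian motion, the Brownian bridge and the Ornstein--Uhlenbeck process have $a=2$. Fractional Brownian motion with Hurst index $\mathsf H$ has $a=2\mathsf H+1$ \cite{bronski}, so every $a\in(1,3)$ occurs in this family.

For $a\geq1$, put
\begin{equation}\label{e:G}
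G_a(b,q)=\frac12\int_0^\infty\psi'(v)\,v^{-1/a}\,dv=\frac1{2a}\int_0^\infty\psi(v)\,v^{-1-1/a}\,dv.
\end{equation}
This integral is elementary. Factor $Q_1=(1+r_1v)(1+r_2v)$ and $Q_2=(1+r_3v)(1+r_4v)$. For $q>0$ the $r_j$ have positive real parts, and we use principal branches. Since $\int_0^\infty r(1+rv)^{-1}v^{-\beta}\,dv=\pi r^\beta/\sin\pi\beta$ for $0<\beta<1$, we have for $a>1$
\begin{equation}\label{e:closed}
\frac{2\sin(\pi/a)}\pi\,G_a(b,q)=1+q-(1-b)\big(r_1^{1/a}+r_2^{1/a}\big)-b\big(r_3^{1/a}+r_4^{1/a}\big).
\end{equation}

By Lemma \ref{l:psi}, $G_a$ is $C^1$ on $(0,1)^2$ and convex in $q$. It is zero at $q=0$, negative at $q=3b/(1+2b)$, and positive at $q=1$. So $G_a(b,\cdot)$ has exactly one zero $q_a(b)$ in $(0,1)$. This zero exceeds $3b/(1+2b)>b$, and $\partial_qG_a>0$ there. The function $q_a$ is $C^1$ and non-decreasing. Define
\[
\theta(a,\sigma)=\inf_{0<b<1}\big\{1+b-(1-\sigma)q_a(b)\big\},\qquad\theta(a)=\theta(a,0).
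\]

\begin{theorem}\label{t:exact}
Let $\gamma$ have decay of order $a>1$.
\begin{enumerate}
\item For every $p>1$, $\|\Delta_\alpha\|_p=\alpha^{q_a(1/p)+o(1)}$ as $\alpha\to0$.
\item If $k=n^{\sigma+o(1)}$ with $0\leq\sigma<1$, then $\ln L_{n,k}/\ln n\to\theta(a,\sigma)$ in probability. In particular, $L_n=n^{\theta(a)+o_P(1)}$.
\end{enumerate}
The upper bounds in both statements need only decay of order at least $a$. Under that hypothesis, almost surely $\limsup_n\ln L_n/\ln n\leq\theta(a)$.
\end{theorem}

\begin{remark}
Gy\"orfi, Pestov, Walk and Weiss \cite{GPWW} show that $k$-NN regression is mean square consistent for all responses with a fourth moment if $\|\Delta_\alpha\|_2=O(\alpha)$. They ask which laws of random curves in $L^2[0,1]$ satisfy this condition. As $q_a<1$, part (1) shows that every Gaussian process with decay of order $a$ violates it by a power of $\alpha$, and the same is true with any $p>1$ in place of $2$.
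\end{remark}

\begin{proof}[Proof of Theorem \ref{t:exact}]
The number of $i$ with $v_i\geq v$ is $m(s/v)$, so by Fubini's theorem
\begin{equation}\label{e:layer}
2\Lambda_s(b,q)=\int_0^\infty\psi'(v)\,m(s/v)\,dv.
\end{equation}

\emph{Upper bounds.} Assume decay of order at least $a$. Fix $b$, let $q=q_a(b)$, and take $v_0$ from Lemma \ref{l:psi}(3). Consider the ratio $m(s/v)/m(s/v_0)$ as $s\to\infty$. For $v>v_0$, where $\psi'<0$, its lower limit is at least $(v_0/v)^{1/a}$. For $v<v_0$, where $\psi'>0$, its upper limit is at most $(v_0/v)^{1/a}$. In the latter range the ratio is also bounded by $2v_0/v$ for large $s$, because eventually $m(2s)\leq2m(s)$, and $\psi'(v)=O(v)$. Fatou's lemma, applied to the two ranges, gives
\[
\limsup_{s\to\infty}\frac{\Lambda_s(b,q)}{m(s/v_0)}\leq v_0^{1/a}\,G_a(b,q)=0.
\]
Now $m(s/v_0)\leq(1+1/v_0)^2V(s)$, and $\Lambda_s$ is bounded for bounded $s$. Therefore the supremum of $\Lambda_s$ over $V(s)\leq4N$ is at most $o(N)$. Lemma \ref{l:upper} yields $\|\Delta_\alpha\|_{1/b}\leq\alpha^{q-o(1)}$, and Lemma \ref{l:degup} yields the bounds on degrees.

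\emph{Lower bounds.} Assume decay of order $a$, so that $m(s/v)/m(s)\to v^{-1/a}$. By Potter's bounds (\cite{BGT}, Theorem 1.5.6), and because $m$ vanishes near zero, for large $s$ this ratio is at most $C\max\{v^{-1},v^{-1/(2a)}\}$ for all $v>0$. Dominated convergence in \eqref{e:layer}, with Lemma \ref{l:psi}(2), shows that
\[
\Lambda_s/m(s)\to G_a
\]
together with the first partial derivatives. The same argument with $v^2/(1+v)^2$ in place of $\psi$ gives $V(s)=O(m(s))$. By regular variation we can choose $s_n$ with $m(s_n)\sim M\ln n$. So Proposition \ref{p:profile} applies and completes (2).

For (1), let $b=1/p$, $q=q_a(b)$ and $\ve>0$. Choose $s=s(\alpha)$ so that $\bar I\sim(1+\ve)\ln(1/\alpha)$ in Lemma \ref{l:lower}. Then $\Lambda$ and $\delta$ are $o(\ln(1/\alpha))$, and for small $\alpha$ that lemma gives
\[
\|\Delta_\alpha\|_{1/b}\geq\gamma(Z)^b\inf_Z\Delta_\alpha\geq\tfrac14e^{\Lambda-q\bar I-3\delta}=\alpha^{(1+\ve)q+o(1)}.\qedhere
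\]
\end{proof}

We now locate $\theta(a)$ relative to the thresholds $1/4$ and $1/2$.

\begin{proposition}\label{p:values}
The function $\theta$ is non-increasing and tends to zero as $a\to\infty$. Moreover,
\begin{enumerate}
\item $0<\theta(a)<1/2$ for all $a>1$;
\item $\theta(a)<0.22$ for all $a\geq2$;
\item $\theta(a)>1/4$ for all $a$ sufficiently close to $1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $3b/(1+2b)<q<1$ and $1\leq a<a'$, and put $\beta=1/a-1/a'$. By Lemma \ref{l:psi}(3), $\psi'(v)(v^\beta-v_0^\beta)\leq0$ for all $v$. Integrating against $v^{-1/a}$ gives
\begin{equation}\label{e:mono}
G_{a'}(b,q)\leq v_0^\beta\,G_a(b,q).
\end{equation}
Hence $q_a(b)$ is non-decreasing in $a$, and $\theta$ is non-increasing. As $a\to\infty$, the right-hand side of \eqref{e:closed} tends to $q-1<0$, so $q_a(b)\to1$ for every $b$, and $\theta(a)\to0$. Treating $b\leq1/2$ and $b\geq1/2$ separately, we find $\theta(a)\geq\min\{1-q_a(1/2),1/2\}>0$.

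For $a=2$, the right-hand side of \eqref{e:closed} is
\begin{equation}\label{e:BM}
1+q-(1-b)\sqrt{1+2\sqrt q}-b\sqrt{1+\frac qb+2\sqrt{\frac qb(1+b-q)}}.
\end{equation}
At $b=0.08$, $q=0.86$ it is less than $1.86-1.554-0.308<0$. Thus $q_2(0.08)>0.86$, which proves (2).

For $a=1$, use the antiderivative $r\ln\frac v{1+rv}$ of $\frac r{v(1+rv)}$. The logarithmic terms at $v=0$ cancel because $\psi'(0)=0$, and for $q>1/4$ we get
\[
2G_1(b,q)=(1-b)\Big[\tfrac12\ln q-\sqrt{4q-1}\,\arctan\sqrt{4q-1}\Big]+b\,\big[r_3\ln r_3+r_4\ln r_4\big].
\]
We need three values, given here to three decimals.
\[
\begin{array}{c|c|c|c|c}
(b,q)&r_3,\ r_4&\text{first bracket}&\text{second bracket}&2G_1\\\hline
(1/4,\,3/4)&2\pm\sqrt{5/2}&-1.495&4.204&-0.070\\
(1/8,\,3/4)&7/2\pm\sqrt{10}&-1.495&12.268&0.226\\
(1/4,\,7/8)&9/4\pm\sqrt{15}/2&-1.659&5.631&0.164
\end{array}
\]
The first row and \eqref{e:mono} show that $q_a(1/4)>3/4$ for all $a>1$, which completes (1).

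By dominated convergence, $G_a\to G_1$ as $a\downarrow1$. So for $a$ near $1$ the other two rows give $q_a(1/8)<3/4$ and $q_a(1/4)<7/8$. Also $q_a(1/2)<1$. Since $q_a$ is non-decreasing, the infimum of $1+b-q_a(b)$ exceeds $1/4$ on each of the intervals $(0,\frac18]$, $[\frac18,\frac14]$, $[\frac14,\frac12]$ and $[\frac12,1)$. This is (3).
\end{proof}

Thus the condition $L_n=o_P(n^{1/4})$ holds for Brownian motion, and fails for fractional Brownian motion with a small Hurst index. Solving \eqref{e:BM} numerically gives $\theta(2)\approx0.216$, attained near $b=0.08$.

\begin{remark}
The criterion of \cite{HS} requires in particular that $\sum_{j\geq i}\lambda_j=O(\lambda_i)$. In that case $m(ts)-m(s)$ is bounded for each $t$, so the decay is of order at least $a$ for every $a$. For such Gaussian measures we obtain $L_n=n^{o(1)}$ almost surely.
\end{remark}

\section{The Azadkia--Chatterjee coefficient}\label{s:AC}

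Let $(X_i,Y_i)$ be independent copies of $(X,Y)$, where $Y$ is real with a continuous distribution function $F$. Put $\eta_x(t)=P[Y\geq t\mid X=x]$. Let $F_n$ be the empirical distribution function of $Y_1,\ldots,Y_n$, and let $i'$ be the index of the nearest neighbour of $X_i$. The coefficient of \cite{AC} and its estimator, in the form used in \cite{HS}, are
\[
T=6\int\Var\eta_X(t)\,dF(t),\qquad\widehat T_n=\frac6n\sum_{i=1}^n\min\{F_n(Y_i),F_n(Y_{i'})\}-2.
\]
Denote by $d_i$ the in-degree of $i$, and by $f_n$ the number of $i$ with $i''=i$. Set
\[
S_n^2=\frac25(n+f_n)+\frac45\sum_{i=1}^n(d_i-1)^2.
\]
This is the sample counterpart of the Euclidean limiting variance found by Shi, Drton and Han \cite{SDH}.

\begin{theorem}\label{t:AC}
Let $X$ have a Gaussian law $\gamma$, other than a point mass, on a separable Hilbert space.
\begin{enumerate}
\item If the map $x\mapsto\eta_x\in L^1(dF)$ is continuous at $\gamma$-almost every point, then $\widehat T_n\to T$ almost surely.
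\item If $\gamma$ has decay of order at least $a$ for some $a>1$, and $Y$ is independent of $X$, then $n\widehat T_n/S_n$ converges in law to $N(0,1)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Under a continuity hypothesis of the same kind, Theorem 1 of \cite{HS} gives convergence in probability. Part (2) shows that the test rejecting independence for large $n\widehat T_n/S_n$ has the correct asymptotic level for Brownian motion, and for fractional Brownian motion with any Hurst index.
\end{remark}

The proof of (1) follows the scheme of \cite{KP}: a bound on the influence of one observation, then concentration, then the Borel--Cantelli lemma. We use McDiarmid's inequality \cite{mcd}. If changing the $j$-th of several independent variables changes a function by at most $c_j$, then the function deviates from its mean by more than $\ve$ with probability at most $2\exp(-2\ve^2/\sum_jc_j^2)$.

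\begin{proof}[Proof of Theorem \ref{t:AC}(1)]
Let $U_i=F(Y_i)$ and $J_n=\frac1n\sum_i\min\{U_i,U_{i'}\}$. By the Glivenko--Cantelli theorem, it suffices to show that $J_n\to\E\int\eta_X^2\,dF=(T+2)/6$ almost surely.

Condition on the whole sequence $(X_i)$. The $U_j$ remain independent, and changing $U_j$ changes $J_n$ by at most $(1+d_j)/n$. Since $\sum_j(1+d_j)^2\leq2n(1+L_n)$, the probability that $J_n$ deviates from its conditional mean by more than $\ve$ is at most $2\exp(-\ve^2n/(1+L_n))$. By Theorem \ref{t:all}(2), these bounds are summable for almost every sequence $(X_i)$.

The conditional mean is $\frac1n\sum_i\int\eta_{X_i}\eta_{X_{i'}}\,dF$. It differs from $\frac1n\sum_i\int\eta_{X_i}^2\,dF$, which has the required limit, by at most
\[
\frac1n\sum_i\mathrm{osc}_r(X_i)+\frac1n\,\sharp\{i\colon\|X_i-X_{i'}\|\geq r\}.
\]
Here $\mathrm{osc}_r(x)$ is the $L^1(dF)$-diameter of $\{\eta_y\colon\|y-x\|<r\}$, a lower semicontinuous function of $x$. The first term tends almost surely to $\E\,\mathrm{osc}_r(X)$, which is small for small $r$. The points counted in the second term are $r$-separated, so a compact set contains a bounded number of them. By the tightness of $\gamma$ and the law of large numbers, the second term tends to zero almost surely.
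\end{proof}

Part (2) follows from Theorem \ref{t:exact}, Proposition \ref{p:values}(1) and the next lemma. It improves the threshold $n^{1/4}$ of \cite{HS} to $n^{1/2}$, and does not need $X$ to be Gaussian.

\begin{lemma}\label{l:clt}
Let $X$ take values in a separable metric space, with all spheres and points having probability zero, and let $Y$ be independent of $X$. If $L_n=o_P(\sqrt n)$, then $n\widehat T_n/S_n$ converges in law to $N(0,1)$.
\end{lemma}

\begin{proof}
Conditioning on the $X_i$ and passing to subsequences, we may assume that the graphs are deterministic and $L_n=o(\sqrt n)$. Note that $S_n^2\geq2n/5$. The Hoeffding decomposition of the minimum on the unit square is
\[
\min\{u,v\}=\tfrac13+g_1(u)+g_1(v)+g_2(u,v),\qquad g_1(u)=u-\tfrac12u^2-\tfrac13.
\]
Both functions are Lipschitz and integrate to zero in each variable, $g_2$ is symmetric, and $\int g_1^2=1/45$, $\iint g_2^2=1/90$. Put
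\[
\Phi(u_1,\ldots,u_n)=\sum_i(d_i-1)g_1(u_i)+\sum_ig_2(u_i,u_{i'}).
\]
Let $U_i=F(Y_i)$ and $\widehat U_i=F_n(Y_i)$. Since $\sum_ig_1(i/n)=O(1)$, we have $n\widehat T_n/6=\Phi(\widehat U)+O(1)$.

We first replace $\widehat U$ with $U$. The differences
\[
R_i=g_1(\widehat U_i)-g_1(U_i),\qquad R_{ij}=g_2(\widehat U_i,\widehat U_j)-g_2(U_i,U_j)
\]
have second moments $O(1/n)$, and their joint law is invariant under permutations of the indices. As $\sum_i(d_i-1)=0$,
\[
\E\Big(\sum_i(d_i-1)R_i\Big)^2=\big(\E R_1^2-\E R_1R_2\big)\sum_i(d_i-1)^2=O(S_n^2/n).
\]
Next, $\sum_{i\neq j}g_2(i/n,j/n)=O(n)$, and $\sum_{i\neq j}g_2(U_i,U_j)$ has second moment $O(n^2)$. So $\sum_{i\neq j}R_{ij}$ has second moment $O(n^2)$. In the expansion of this moment, the $O(n^3)$ terms with a repeated index contribute $O(n^2)$, whence $\E R_{12}R_{34}=O(n^{-2})$. The number of pairs of arrows with a common vertex is at most $\sum_i(1+d_i)^2=O(S_n^2)$. Therefore
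\[
\E\Big(\sum_iR_{ii'}\Big)^2=O(S_n^2/n)+O(1),
\]
and $(\Phi(\widehat U)-\Phi(U))/S_n\to0$ in $L^2$.

It remains to treat $\Phi(U)$. The lengths of arrows do not increase along a directed path, and there are no ties. So every component of the graph contains exactly one cycle, of length two. Choose one vertex of each cycle as a root, and order the vertices so that $i'$ precedes $i$ unless $i$ is a root. Let $w_i=0$ for a root, $w_i=2$ for the other vertex of a cycle, and $w_i=1$ otherwise. Then
\[
\Phi(U)=\sum_iM_i,\qquad M_i=(d_i-1)g_1(U_i)+w_i\,g_2(U_i,U_{i'}),
\]
and the $M_i$ are martingale differences in the chosen order. Since $\sum_iw_i^2=n+f_n$, we have $\sum_i\E M_i^2=S_n^2/36$. Also $|M_i|=O(L_n)=o(S_n)$ uniformly in $i$.

The conditional variance of $M_i$ differs from $\E M_i^2$ by a centred function of $U_{i'}$, bounded by $C(1+d_i)$. Grouping these functions according to $j=i'$ gives independent terms, bounded by $c_j=C\sum_{i\colon i'=j}(1+d_i)$. Here $\max_jc_j=O(L_n^2)$ and $\sum_jc_j=2Cn$. So the sum of the conditional variances has variance $O(nL_n^2)=o(S_n^4)$, and its ratio to $S_n^2/36$ tends to one in probability. These are the hypotheses of the martingale central limit theorem (\cite{HH}, Corollary 3.1), and $6\Phi(U)/S_n$ converges in law to $N(0,1)$.
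\end{proof}

\section{A conjecture}\label{s:conj}

Theorem \ref{t:AC}(1) holds for every Gaussian measure, while part (2) needs a hypothesis on the spectrum. We believe that some such hypothesis is necessary.

\begin{conjecture}
If $X$ follows the Gaussian measure of Example \ref{ex:blocks} and $Y$ is independent of $X$, then $n\widehat T_n/S_n$ does not converge in law to $N(0,1)$.
\end{conjecture}

Since $\sqrt3-1>1/2$, the hypothesis of Lemma \ref{l:clt} fails for this measure. To prove the conjecture one would want to show that the largest hub carries a non-vanishing share of $\sum_id_i^2$. Our estimates, which are accurate only up to factors $n^{o(1)}$, do not decide this.

\end{document}
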